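\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Controllability by Null Impulses]{Approximate Controllability of Schr\"odinger-Type Fractional Systems with Restarted Memory by the Timing of Null Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If the memory of a Caputo equation of order $0<q<1$ restarts at each impulse, then even an impulse of size zero changes the trajectory. We use the instants of such impulses as the only control. Let $\Lambda$ be positive and self-adjoint, with compact inverse and simple eigenvalues, and let no mode of the initial state vanish. We prove that $i^{\beta}\,{}^{C}D^{q}x=\Lambda x$, $q\le\beta\le2$, is approximately controllable in free time exactly when $q<\beta<1$. The proof rests on a necessary and sufficient criterion for a class of normal operators. Controllability persists under a class of small non-linearities that are superlinear at the origin. For linear systems with non-resonant spectrum we compute the infimum of the control horizons. It is finite only if the spectral ray meets a zero of the Mittag-Leffler function.
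\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the impulsive fractional system
\begin{equation}\label{e1}
\begin{cases}
{}^{C}D_{t_i}^{q}x(t)=Ax(t)+f(x(t)), & t\in(t_i,t_{i+1}],\ i=0,\ldots,m,\\
x(0)=x_0,\quad \triangle x(t_i)=0, & i=1,\ldots,m,
\end{cases}
\end{equation}
where ${}^{C}D_{t_i}^{q}$ is the Caputo derivative of order $0<q<1$ with lower limit $t_i$, the state lies in a complex Hilbert space $X$, $A$ is a normal operator with compact inverse, $f:X\to X$, and $0=t_0<t_1<\cdots<t_{m+1}=b$. All jumps are zero and there is no input. Only the \emph{schedule} $(t_1,\ldots,t_{m+1})$, including its length, is at our disposal.

System \eqref{e1} comes from the one of Guechi, Debbouche and Torres \cite{GDT} by deleting both controls, the impulse functions, and the non-local and Volterra terms. We keep their notion of mild solution, in which the memory starts afresh at every $t_i$. Since the solution operators do not form a semigroup, the final state still depends on the schedule. This does not happen for $q=1$, nor when the lower limit stays at zero as in \cite{FZW}. Both controllability operators of \cite{GDT} vanish for \eqref{e1}. Can the system be controlled nevertheless?

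In \cite{AM}, Asadzade and Mahmudov characterize approximate controllability of linear restarted systems by a resolvent condition. Their instants are fixed and their inputs are additive. Khalid \cite{Kh} studies the reset itself for scalar equations, obtaining the product form of the propagator and the memoryless limit of frequent resets. The ideas closest to ours are finite-dimensional. Helmke and Wirth \cite{HW} and Jordan \cite{Jo} treat the shifts of numerical iterations as controls, and inverse iteration is the formal case $q=0$ of \eqref{e1}. Feldman \cite{Fe} and Abels and Manoussos \cite{AbM} study commutative semigroups of matrices with dense orbits. Feldman also shows that finitely many commuting normal operators never have a dense orbit in infinite dimension. We know of no earlier controllability theorem in which memory resets are the only control.

Here we answer the question for initial states with no vanishing mode. For $f=0$ and spectrum in a closed subsector of $|\arg z|>q\pi/2$, the only obstruction to approximate controllability in free time from all such states is a monotone weighted product of the amplitudes of the modes. For $A=e^{i\theta}\Lambda$, with $\Lambda$ positive and with simple eigenvalues, controllability holds exactly when $q\pi/2<|\theta|<\pi/2$. The two endpoints are the usual time-fractional Schr\"odinger equations, with factors $i^q$ and $i$ \cite{Na,CEMY}. Between them, long gaps damp the state while frequent resets amplify it. We show that these effects can be balanced in all modes at once. Such operators occupy a wider sector than is assumed in \cite{GDT}, and Remark~\ref{r1} shows that this is unavoidable in our setting.

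Section~\ref{s2} collects definitions and facts on the Mittag-Leffler function. Section~\ref{s3} proves the general criterion. In Section~\ref{s4} we verify it for $A=e^{i\theta}\Lambda$ and treat non-linear terms that are superlinear at the origin. Section~\ref{s5} determines the optimal horizon for linear systems with non-resonant spectrum.

\section{Preliminaries}\label{s2}

Let $E_{q,p}(z)=\sum_{k\ge0}z^k/\Gamma(qk+p)$ and $E=E_{q,1}$. The function $E$ is entire, of finite order, and real on the real axis.

\begin{lemma}[See \cite{GKMR,Po,Pol}]\label{l1}
{\rm(i)} Let $q\pi/2<\mu<q\pi$. As $z\to\infty$,
\begin{align*}
E(z)&=-\frac{1}{\Gamma(1-q)z}+O(|z|^{-2}),\quad E_{q,q}(z)=O(|z|^{-2}), && \mu\le|\arg z|\le\pi,\\
E(z)&=\frac1q e^{z^{1/q}}-\frac{1}{\Gamma(1-q)z}+O(|z|^{-2}), && |\arg z|\le\mu .
\end{align*}
{\rm(ii)} $|E(z)|\le1$ if $\re z\le0$, and $|E(z)|\ge1$ if $|\arg z|\le q\pi/2$.
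\end{lemma}

The first bound in (ii) holds because $E(-x)$ is the Laplace transform of a probability measure \cite{Pol}. The second follows from the classical formula
\[
E(t^q)=\frac{e^t}{q}-\frac{\sin\pi q}{\pi}\int_0^\infty\frac{e^{-rt}r^{q-1}\,dr}{r^{2q}-2r^q\cos\pi q+1},\qquad \re t\ge0,
\]
whose last term is bounded in modulus by its value $1/q-1$ at $t=0$.

\begin{lemma}\label{l2}
The function $E$ has infinitely many zeros $\zeta$, and they satisfy
\begin{equation}\label{e2}
|\arg\zeta|=q\pi/2+(q+o(1))|\zeta|^{-1/q}\log|\zeta|,\qquad\zeta\to\infty .
\end{equation}
If $b_1,\ldots,b_k$ are distinct non-zero complex numbers, then the meromorphic functions $s\mapsto b_jE'(sb_j)/E(sb_j)$ are linearly independent.
\end{lemma}

\begin{proof}
The first assertions are classical. With finitely many zeros, $E$ would be a polynomial times the exponential of a polynomial, contrary to its behaviour on the negative axis. By Lemma~\ref{l1}(i), large zeros have $|\arg\zeta|\le\mu$ and $\re\zeta^{1/q}=-\log|\zeta|+O(1)$, which gives \eqref{e2}.

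Suppose that $c\ne0$ and that $c\zeta$ is a zero for infinitely many zeros $\zeta$ with $\arg\zeta>0$. Along a subsequence, $\arg(c\zeta)$ has a fixed sign $\pm$ and $\arg(c\zeta)-\arg\zeta$ is constant. By \eqref{e2}, the constant is $\pm q\pi/2-q\pi/2$, and comparison of the second terms gives $\pm|c|^{-1/q}=1$. Hence $c=1$. It follows that, for a large zero $\zeta$ with $\arg\zeta>0$, the point $\zeta/b_j$ is a pole of the $j$th function and of no other.
\end{proof}

Throughout, $(e_n)_{n\ge1}$ is an orthonormal basis of $X$, and $A$ is the diagonal operator $Ae_n=a_ne_n$, where $a_n\neq0$, $|a_n|\to\infty$ and $|\arg a_n|\ge q\pi/2$. We put
\[
S_q(t)=E(t^qA),\qquad T_q(t)=t^{q-1}E_{q,q}(t^qA).
\]
The family $S_q$ is bounded and strongly continuous. We shall use $T_q$ only when $\inf_n|\arg a_n|>q\pi/2$. The closed ball of radius $r$ about $0$ is $B_r$.

\begin{definition}[See \cite{GDT}]
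A mild solution of \eqref{e1} is a function $x\in C([0,b],X)$ such that, for $t\in(t_i,t_{i+1}]$ and $i=0,\ldots,m$,
\[
x(t)=S_q(t-t_i)x(t_i)+\int_{t_i}^tT_q(t-s)f(x(s))\,ds,\qquad x(0)=x_0 .
\]
\end{definition}

\begin{definition}
Let $\mathfrak R(b,x_0)$ be the set of values $x(b)$ over all schedules with horizon $b$ for which the mild solution exists, and let $\mathfrak R(x_0)=\bigcup_{b>0}\mathfrak R(b,x_0)$. System \eqref{e1} is \emph{approximately controllable by timing from $x_0$} if $\mathfrak R(x_0)$ is dense in $X$. A state $x_0$ is \emph{full} if $x_{0,n}:=\langle x_0,e_n\rangle\ne0$ for all $n$.
\end{definition}

Let $\mathcal P$ be the multiplicative semigroup of finite products
\[
P(z)=\prod_iE(s_iz),\qquad s_i>0 .
\]
We call the $s_i$ the parameters of $P$. If $f=0$, then $x(b)=P(A)x_0$ with $s_i=(t_{i+1}-t_i)^q$, so that $b=\sum_is_i^{1/q}$. In this case fullness is clearly necessary for controllability.

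\section{Existence of a steering schedule}\label{s3}

Our first assumption is the following.
\begin{itemize}
\item[(H$_1$)] There is $\theta_0>q\pi/2$ such that $|\arg a_n|\ge\theta_0$ for all $n$.
\end{itemize}
By Lemma~\ref{l1}, there is then $M\ge1$ such that $|E(z)|\le M$ for $|\arg z|\ge\theta_0$ and
\begin{equation}\label{e3}
\|S_q(t)\|\le M(1+t)^{-q},\qquad\|T_q(t)\|\le\kappa(t):=Mt^{q-1}(1+t)^{-2q}.
\end{equation}
Put $\omega_n=\log(2+|a_n|)$ and $\Sigma=\{s>0: E(sa_n)\ne0\text{ for all }n\}$. The complement of $\Sigma$ in $(0,\infty)$ is countable, and $\log|E(sa_n)|/\omega_n\to-1$ for every $s>0$.

\begin{theorem}\label{t1}
If {\rm(H$_1$)} holds and $f=0$, then the following are equivalent.
\begin{itemize}
\item[(a)] System \eqref{e1} is approximately controllable by timing from every full state.
\item[(b)] There is no non-zero real sequence $(c_n)$, with at most finitely many negative terms and with $\sum|c_n|\omega_n<\infty$, such that
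\begin{equation}\label{e4}
\sum_nc_n\log|E(sa_n)|\ge0\quad\text{for all }s\in\Sigma .
\end{equation}
\item[(c)] For all $N\ge1$, $w_1,\ldots,w_N\in\mathbb C\setminus\{0\}$ and $\epsilon>0$, there is $P\in\mathcal P$ with $P(a_n)=w_n$ for $n\le N$ and $|P(a_n)|\le\epsilon$ for $n>N$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (c) implies (a), because the vectors $\sum_{n\le N}w_nx_{0,n}e_n$ are dense when $x_0$ is full.

Assume (a), and suppose that $(c_n)$ violates (b). Take $N$ such that $c_n\ge0$ for $n>N$ and $(c_1,\ldots,c_N)\ne0$. Take a full $x_0$ with $|x_{0,n}|^2\ge|c_n|$ for all $n$. There are $P_k\in\mathcal P$ with $P_k(A)x_0\to\sum_{n\le N}e^{-c_n}x_{0,n}e_n$. By strong continuity, their parameters can be taken in $\Sigma$. From \eqref{e4} and $\log r\le r^2$ we get
\[
0\le\sum_{n\le N}c_n\log|P_k(a_n)|+\sum_{n>N}|P_k(a_n)x_{0,n}|^2\longrightarrow-\sum_{n\le N}c_n^2<0,
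\]
a contradiction. It remains to deduce (c) from (b). Fix $N$.

\emph{Step 1.} We show that for every $\sigma\in\{\pm1\}^N$ there is $P_\sigma\in\mathcal P$, with parameters in $\Sigma$, such that
\begin{equation}\label{e5}
\sigma_n\log|P_\sigma(a_n)|>0\quad(n\le N),\qquad\sup_{n>N}|P_\sigma(a_n)|<1 .
\end{equation}
In the Banach space of real convergent sequences, consider the points $v(s)=(\log|E(sa_n)|/\omega_n)_n$, $s\in\Sigma$, and the open convex cone
\[
\mathcal O=\Bigl\{y:\ \sigma_ny_n>0\ (n\le N),\ \sup_{n>N}y_n<0\Bigr\}.
\]
Suppose that the convex hull of $v(\Sigma)$ misses $\mathcal O$. By the Hahn--Banach theorem, some non-zero functional $y\mapsto\sum d_ny_n+d_\infty\lim y_n$, with $d\in\ell^1$, is non-positive on $\mathcal O$ and non-negative on $v(\Sigma)$. For $j>N$, the closure of $\mathcal O$ contains $-\mathbf 1_{\{j\}}$ and $-\mathbf 1_{\{n>j\}}$. Hence $d_j\ge0$ and, letting $j\to\infty$, $d_\infty\ge0$. With $c_n=d_n/\omega_n$, the sum in \eqref{e4} is at least $d_\infty\ge0$. So (b) gives $d=0$, and then $d_\infty=0$, a contradiction.

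Thus a convex combination of the $v(s)$ lies in $\mathcal O$. Since $\mathcal O$ is an open cone, we may make the coefficients rational and clear denominators. The resulting integers, used as multiplicities of the parameters, define $P_\sigma$.

\emph{Step 2.} The numbers $a_n,\bar a_n$ are all distinct. Indeed, if $a_n$ is real, then it is negative, and $-\mathbf 1_{\{n\}}$ violates (b) by Lemma~\ref{l1}(ii). If $a_j\in\{a_n,\bar a_n\}$ with $j\ne n$, then $\mathbf 1_{\{n\}}-\mathbf 1_{\{j\}}$ violates (b). By Lemma~\ref{l2}, the vectors
\[
\bigl(a_nE'(sa_n)/E(sa_n)\bigr)_{n\le N},\qquad s\in\Sigma,
\]
therefore span $\mathbb C^N$ over $\mathbb R$. So a local branch of the map
\[
(s_1,\ldots,s_{2N})\mapsto\Bigl(\sum_i\log E(s_ia_n)\Bigr)_{n\le N}
\]
has an invertible differential at some point, and its image contains a ball. The corresponding products are bounded by $M^{2N}$ on the spectrum. Multiply them by a fixed high power of one $P_\sigma$. We obtain an open ball $B(\xi^0,\delta)\subset\mathbb C^N$ such that every $\xi$ in it has a product $P_\xi\in\mathcal P$ with
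\[
P_\xi(a_n)=e^{\xi_n}\quad(n\le N),\qquad|P_\xi(a_n)|\le1/2\quad(n>N).
\]

\emph{Step 3.} Let $\xi^\sigma\in\mathbb C^N$ be a coordinatewise logarithm of $(P_\sigma(a_n))_{n\le N}$. By \eqref{e5}, every non-zero vector of $\mathbb R^N$ has a positive scalar product with some $\re\xi^\sigma$. These finitely many vectors thus generate $\mathbb R^N$ as a convex cone. Rounding coefficients down, we find $C$ such that every point of $\mathbb C^N$ lies within distance $C$ of $\sum_\sigma\mathbb N_0\xi^\sigma+2\pi i\mathbb Z^N$. Choose an integer $k$ with $k\delta>C$ and $2^{-k}\le\epsilon$, and apply this to $\log w-k\xi^0$. Then
\[
\log w\in k\xi+\sum_\sigma k_\sigma\xi^\sigma+2\pi i\mathbb Z^N
\]
for some $\xi\in B(\xi^0,\delta)$ and $k_\sigma\in\mathbb N_0$. The product $P_\xi^k\prod_\sigma P_\sigma^{k_\sigma}$ satisfies (c).
\end{proof}

\begin{remark}\label{r1}
By Lemma~\ref{l1}(ii), one eigenvalue with $\re a_n\le0$ destroys controllability of the linear system. So our unbounded $A$ cannot be controllable and sectorial of half-angle less than $\pi/2$, as in \cite{GDT}. Its finite-dimensional truncations do belong to that class. Under (c), they are \emph{exactly} controllable between any two full states.
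\end{remark}

\section{Approximate controllability}\label{s4}

We now take $A=e^{i\theta}\Lambda$. The equation $i^\beta\,{}^CD^qx=\Lambda x$ corresponds to $\theta=-\beta\pi/2$.

\begin{theorem}\label{t2}
Let $f=0$ and $a_n=e^{i\theta}\lambda_n$, where $0<\lambda_1<\lambda_2<\cdots\to\infty$ and $q\pi/2\le|\theta|\le\pi$. Let $x_0$ be full. Then \eqref{e1} is approximately controllable by timing from $x_0$ if and only if $q\pi/2<|\theta|<\pi/2$. In that case, statement {\rm(c)} of Theorem~\ref{t1} holds.
\end{theorem}

\begin{proof}
By Lemma~\ref{l1}(ii), all $P\in\mathcal P$ satisfy $|P(a_1)|\le1$ if $|\theta|\ge\pi/2$, and $|P(a_1)|\ge1$ if $|\theta|=q\pi/2$. This proves necessity.

Let $q\pi/2<|\theta|<\pi/2$. We verify (b). Rescaling $s$, we may assume $\lambda_1\ge1$. The function $\ell(r)=\log|E(re^{i\theta})|$ has at most finitely many singularities, all logarithmic, and
\begin{equation}\label{e6}
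\ell(r)\sim\frac{r\cos\theta}{\Gamma(1+q)}\quad(r\to0),\qquad\ell(r)=-\log r+O(1)\quad(r\to\infty).
\end{equation}
Hence $\mathcal M(p)=\int_0^\infty\ell(r)r^{-1-p}dr$ is holomorphic for $0<\re p<1$. It tends to $-\infty$ as $p\downarrow0$ and to $+\infty$ as $p\uparrow1$. Let $\rho$ be its least zero in $(0,1)$. Parameters distributed with density $s^{-1-\rho}$ thus leave all amplitudes unchanged. We cannot integrate \eqref{e4} against this density directly, so we regularize it.

Fix $p\in(0,\rho)$. We claim that, for all small $\delta>0$,
\begin{equation}\label{e7}
\mathcal M_\delta(p'):=\int_0^\infty\ell(r)r^{-1-p'}e^{-\delta\log^2r}dr<0\quad\text{for all real }p'\le p .
\end{equation}
Choose $C,R>0$ such that $\ell(r)\le Cr$ for all $r$ and $\ell\le-1$ on $[R,\infty)$. Choose $0<p_1<\min\{p,1/2\}$ with $1/p_1>2CR$. For $p'\le p_1$, splitting the integral at $R$ gives
\[
R^{p'}\mathcal M_\delta(p')\le2CR-\int_1^\infty y^{-1-p_1}e^{-\delta\log^2(Ry)}dy .
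\]
The right side does not depend on $p'$ and tends to $2CR-1/p_1<0$. On $[p_1,p]$, $\mathcal M_\delta$ converges uniformly to $\mathcal M<0$. This proves \eqref{e7}.

Put $\psi_\delta(s)=s^{-1-p}e^{-\delta\log^2s}$. For $\lambda\ge1$ and small $\delta$,
\[
H_\delta(\lambda):=\int_0^\infty\ell(s\lambda)\psi_\delta(s)\,ds=\lambda^pe^{-\delta\log^2\lambda}\mathcal M_\delta(p-2\delta\log\lambda)<0,
\]
and $H_\delta(\lambda)\to\lambda^p\mathcal M(p)$ as $\delta\to0$. Also $\int|\ell(s\lambda)|\psi_\delta(s)ds\le C_\delta\log(2+\lambda)$. To see this, use $|\ell(r)|\le C'\log(2+r)$ away from the singularities, and the boundedness of $s\psi_\delta(s)$ near them.

Now let $\sum|c_n|\omega_n<\infty$, let $c_n\ge0$ for $n>N$, and suppose that $\phi(s):=\sum c_n\ell(s\lambda_n)\ge0$ on $\Sigma$. Fubini's theorem gives
\[
\int_0^\infty\phi\psi_\delta\,ds+\sum_{n>N}c_n|H_\delta(\lambda_n)|=\sum_{n\le N}c_nH_\delta(\lambda_n).
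\]
By Fatou's lemma,
\[
\int_0^\infty\phi(s)s^{-1-p}ds+|\mathcal M(p)|\sum_{n>N}c_n\lambda_n^p\le\mathcal M(p)\sum_{n\le N}c_n\lambda_n^p .
\]
In particular $\sum|c_n|\lambda_n^p<\infty$ for $0<p<\rho$. As $p\uparrow\rho$ the right side tends to zero, so $\phi=0$ almost everywhere. For a fixed $p\in(0,\rho)$, we may now integrate $\phi(s)s^{-1-p-iy}$ term by term:
\[
\mathcal M(p+iy)\sum_nc_n\lambda_n^{p+iy}=0,\qquad y\in\mathbb R .
\]
The zeros of $\mathcal M$ are isolated, so the absolutely convergent series vanishes for all $y$. Its frequencies $\log\lambda_n$ are distinct, and therefore all $c_n$ vanish.
\end{proof}

For the non-linear system we assume:
\begin{itemize}
\item[(H$_2$)] $a_n=e^{i\theta}\lambda_n$, with $0<\lambda_1<\lambda_2<\cdots\to\infty$ and $q\pi/2<|\theta|<\pi/2$.
\item[(H$_3$)] $f(0)=0$, the Lipschitz constant $L(r)$ of $f$ on $B_r$ is finite for every $r$, and $L(r)=O(r^\alpha)$ as $r\to0$, for some $\alpha>0$.
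\end{itemize}
Let $\Phi_\tau(v)$ be the value at time $\tau$ of the mild solution that starts from $v$ and has no impulses. By the usual local theory, $\Phi_\tau$ is a continuous map on an open set. Write
\[
\Phi_\tau=S_q(\tau)+R_\tau,\qquad h=\tau^q/\Gamma(1+q).
\]
If $L(2Mr)\int_0^\tau\kappa\le1/2$, the contraction principle shows that solutions starting in $B_r$ stay in $B_{2Mr}$ on $[0,\tau]$ and are $2M$-Lipschitz in their data. Hence, with $C_1=2M^2\Gamma(q)$,
\begin{equation}\label{e8}
R_\tau(0)=0,\qquad\Lip(R_\tau|B_r)\le C_1hL(2Mr).
\end{equation}
Since $E_{q,q}(t^qA)\to I/\Gamma(q)$ strongly as $t\to0$, we also have
\begin{equation}\label{e9}
h^{-1}R_\tau(v_\tau)\to f(v)\quad\text{if }\tau\to0\text{ and }v_\tau\to v .
\end{equation}

Put $\gamma=\frac12\lambda_1\cos\theta$, so that $\|e^{-tA}\|=e^{-2\gamma t}$ for $t\ge0$. Let $\mathcal B^+$ be the set of states whose mild solution without impulses is global and tends to $0$. Let $\mathcal B^-$ be the corresponding set for the parabolic equation
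\begin{equation}\label{e10}
y'=-Ay-f(y).
\end{equation}

\begin{theorem}\label{t3}
Assume {\rm(H$_2$)} and {\rm(H$_3$)}. The sets $\mathcal B^\pm$ contain a ball about $0$, and
\[
\mathcal B^-\subset\overline{\mathfrak R(x_0)}\quad\text{for every full }x_0\in\mathcal B^+ .
\]
Moreover, there is $L_0=L_0(q,\theta,\lambda_1)>0$ such that, if $\|f(v)\|\le L_0\|v\|$ on $X$, then \eqref{e1} is approximately controllable by timing from every full state.
\end{theorem}

\begin{proof}
We wait until the state is small, orient it by Theorem~\ref{t2}, and amplify it by frequent resets. Step~2 adapts the Koenigs--Poincar\'e linearization. Step~3 is a Lyapunov--Perron argument with an integrable perturbation, as in Levinson's theorem, and so needs no spectral gap.

Let $\varpi(t)=(1+t)^{-q}$. Splitting the convolution at $t/2$ gives $\kappa*\varpi\le C_0\varpi$. Put $L_0=\min\{\gamma,1/(2C_0)\}$. As long as $\|f(v)\|\le L_0\|v\|$ along the trajectory, a solution without impulses satisfies $\|x(t)\|\le2M\varpi(t)\|x(0)\|$, and a solution of \eqref{e10} satisfies $\|y(t)\|\le e^{-\gamma t}\|y(0)\|$. So $\mathcal B^\pm$ contain a ball, and they equal $X$ if the bound on $f$ is global. It remains to prove the inclusion. Let $\mathcal C=\overline{\mathfrak R(x_0)}$. This set is invariant under each $\Phi_\tau$, wherever that map is defined.

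\emph{Step 1. All directions are available at the origin.} Let $x(t)$ be the solution from $x_0$ without impulses. Given $\eta>0$, we have $\|f(x(s))\|\le\eta\|x(s)\|$ for large $s$. Therefore
\[
\|x(t)-S_q(t)x_0\|\le C_\eta(1+t)^{-1-q}+C_0\eta\,\varpi(t)\sup_{s\le t}\frac{\|x(s)\|}{\varpi(s)} .
\]
The choice $\eta=1/(2C_0)$ shows that the supremum is bounded. As $\eta$ is arbitrary, the left side is then $o(t^{-q})$. By Lemma~\ref{l1}, $t^qx(t)$ tends to the full state $x_\infty=-A^{-1}x_0/\Gamma(1-q)$.

For $P\in\mathcal P$, let $\Phi_P$ be the composition, in a fixed order, of the maps $\Phi_\tau$ with $\tau=s_i^{1/q}$. By \eqref{e8}, near $0$ we have $\Phi_P=P(A)+R_P$, with $R_P(0)=0$ and $\Lip(R_P|B_r)=O(r^\alpha)$. Thus $t^q\Phi_P(x(t))\to P(A)x_\infty$. These limits are dense by Theorem~\ref{t2}, so
\begin{equation}\label{e11}
\dist(\eta w,\mathcal C)=o(\eta)\quad\text{as }\eta\downarrow0,\text{ for every }w\in X .
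\end{equation}

\emph{Step 2. Small discs in $\mathcal C$.} Let $\Pi$ be the orthogonal projection onto the span of finitely many $e_n$, and let $\epsilon>0$. We claim that there are $r'>0$ and an $\epsilon$-Lipschitz map $W:\Pi X\cap B_{r'}\to X$ such that
\begin{equation}\label{e12}
W(0)=0,\qquad w+W(w)\in\mathcal C\quad\text{for all }w\in\Pi X\cap B_{r'} .
\end{equation}
By (c), some $P\in\mathcal P$ has $P(A)=2I$ on $\Pi X$ and $\|P(A)\|=2$. Put $\Psi_k(w)=\Phi_P^k(2^{-k}w)$. Then $\Psi_k(w)=u_k$, where $u_0=w$ and
\[
u_{j+1}=\tfrac12P(A)u_j+2^{k-j-1}R_P(2^{j-k}u_j),\qquad0\le j<k .
\]
On $B_{2r}$ the last term has Lipschitz constant $O((2^{j-k}r)^\alpha)$. These constants sum to $O(r^\alpha)$, uniformly in $k$. For small $r$, all $\Psi_k$ are therefore defined and $2$-Lipschitz on $B_r$, and $\Psi_k-(P(A)/2)^k$ is $\epsilon$-Lipschitz there. For $w\in\Pi X\cap B_{r/2}$,
\[
\Psi_{k+1}(w)=\Psi_k\bigl(w+2^kR_P(2^{-k-1}w)\bigr)=\Psi_k(w)+O(2^{-k\alpha}).
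\]
So $\Psi_k(w)$ converges to a limit $w+W(w)$, where $W$ is $\epsilon$-Lipschitz and $W(0)=0$. By \eqref{e11}, there are $w_k\to w$ with $2^{-k}w_k\in\mathcal C$. The points $\Psi_k(w_k)$ belong to $\mathcal C$ and have the same limit. This proves \eqref{e12}.

\emph{Step 3. Frequent resets follow \eqref{e10} backwards.} Let $0<T\le\infty$ and $r>0$, and let $y$ be a solution of \eqref{e10} with
\begin{equation}\label{e13}
\|y(t)\|\le re^{-\gamma t}\ \text{ on }[0,T),\qquad C_1\int_0^TL(4Mre^{-\gamma t})\,dt\le\frac14 .
\end{equation}
For small $\tau$ write $S=S_q(\tau)$. Let $\Pi$ project onto the span of the finitely many $e_n$ with $|E(\tau^qa_n)|\ge e^{\gamma h}$, and let $Q=I-\Pi$. Negative powers of $S$ are taken on $\Pi X$. For fixed $n$ we have $E(\tau^qa_n)=e^{h(a_n+O(h))}$ and $\re a_n\ge2\gamma$. Hence, as $\tau\to0$,
\begin{equation}\label{e14}
\sup_{k\ge0}e^{\gamma kh}\|S^{-k}\Pi v-e^{-khA}v\|\to0,\qquad\sup_{k\ge0}e^{-\gamma kh}\|S^kQv\|\to0
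\end{equation}
for $v=e_n$. By uniform boundedness, this holds for all $v\in X$.

Define $G_j=-S^j\Pi$ for $j<0$ and $G_j=S^jQ$ for $j\ge0$. Then $\|G_j\|\le e^{\gamma jh}$ for all $j$. For an integer $K\ge1$ with $Kh<T$, give sequences $z=(z_0,\ldots,z_K)$ the norm $|z|=\max_ke^{\gamma kh}\|z_k\|$, and put
\[
(\mathcal Tz)_k=S^{-k}\Pi y(0)+\sum_{j=1}^KG_{j-k-1}R_\tau(z_j).
\]
The operator $G_j-SG_{j-1}$ is $I$ for $j=0$ and zero otherwise. So a fixed point of $\mathcal T$ satisfies
\begin{equation}\label{e15}
z_{k-1}=Sz_k+R_\tau(z_k)=\Phi_\tau(z_k)\quad(1\le k\le K),\qquad z_K\in\Pi X .
\end{equation}
By \eqref{e8} and \eqref{e13}, for small $\tau$ the Lipschitz constant of $\mathcal T$ on $\{|z|\le2r\}$ is at most $\sum_{j=1}^KC_1hL(4Mre^{-\gamma jh})\le1/4$.

Let $\bar z_k=y(kh)$. We claim that $|\mathcal T\bar z-\bar z|\to0$ as $\tau\to0$, uniformly in $K$. Put $G(u)=-e^{uA}$ for $u<0$ and $G(u)=0$ for $u\ge0$, so that
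\[
\bar z_k=e^{-khA}y(0)+\int_0^{Kh}G(t-kh)f(y(t))\,dt .
\]
The quantity $d_\tau(v)=\sup_ue^{-\gamma u}\|(G_{\lfloor u/h\rfloor}-G(u))v\|$ is at most $2\|v\|$. It tends to zero by \eqref{e14} and strong continuity of $e^{-tA}$. With $f_\tau(t)=h^{-1}R_\tau(y(h\lceil t/h\rceil))$, we obtain
\[
|\mathcal T\bar z-\bar z|\le o(1)+\int_0^{Kh}e^{\gamma t}\bigl(\|f_\tau(t)-f(y(t))\|+d_\tau(f(y(t)))\bigr)dt .
\]
The integrand tends to zero pointwise by \eqref{e9}. It is bounded by the integrable function $(C_1+3)rL(4Mre^{-\gamma t})$, so the claim follows. By the contraction principle on $\{|z-\bar z|\le r\}$, the map $\mathcal T$ has a fixed point $z$, and $|z-\bar z|\to0$.

\emph{Step 4. A ball in $\mathcal C$.} If $r$ is small, then \eqref{e13} holds with $T=\infty$ for all $y(0)\in B_r$. For each small $\tau$, apply Step~2 to the projection $\Pi$ of Step~3, with $\epsilon=h/M$. Choose $K$ with $2Mre^{-\gamma Kh}\le r'$. In the definition of $\mathcal T$, replace the single term $R_\tau(z_K)$ by $W(S\Pi z_K)$. This increases the Lipschitz bound and $|\mathcal T\bar z-\bar z|$ by $O(h)$. So there is still a fixed point with $|z-\bar z|\to0$. It satisfies \eqref{e15}, except that now
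\[
z_{K-1}=Sz_K+W(Sz_K)\in\mathcal C .
\]
By invariance, $z_0\in\mathcal C$. Since $z_0\to y(0)$, we conclude that $B_r\subset\mathcal C$.

\emph{Step 5. Propagation.} Let $\varphi_t$ be the semiflow of \eqref{e10}, and let $y_0\in\mathcal B^-$. Take a new radius $r$ with $\sup_t\|\varphi_t(y_0)\|<r/2$. Choose $T>0$ so small that all solutions starting in $B_{r/2}$ exist on $[0,T]$ and satisfy \eqref{e13}. Suppose that $\|v\|<r/2$ and $\varphi_T(v)\in\operatorname{int}\mathcal C$. Apply Step~3 with $y(0)=v$ and the largest admissible $K$. Then $z_K\to\varphi_T(v)$, so $z_K\in\mathcal C$ for small $\tau$. By \eqref{e15}, $z_0\in\mathcal C$, and hence $v\in\mathcal C$. The set of such $v$ is open, so it lies in $\operatorname{int}\mathcal C$. By Step~4, $\varphi_{jT}(y_0)\in\operatorname{int}\mathcal C$ for large $j$. Downward induction on $j$ gives $y_0\in\mathcal C$.
\end{proof}

\begin{remark}
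Let $q<\beta<1$, and let $\Lambda$ be minus the Dirichlet Laplacian on $(0,\pi)$. The defocusing equation
\[
i^\beta\,{}^CD^q_{t_i}x=\Lambda x+|x|^2x
\]
satisfies (H$_2$) and (H$_3$) in $X=H_0^1(0,\pi)$. Put $\mathcal E=\frac12\|\Lambda^{1/2}y\|_{L^2}^2+\frac14\|y\|_{L^4}^4$ and $g=\Lambda y+|y|^2y$. Then $\langle g,y\rangle_{L^2}\ge2\mathcal E\ge\|y\|_{L^2}^2$, so along \eqref{e10}
\[
\mathcal E'=-\cos\theta\,\|g\|_{L^2}^2\le-2\cos\theta\,\mathcal E .
\]
Thus $\mathcal B^-=X$. From every sufficiently small full state, null impulses reach a dense subset of $H_0^1(0,\pi)$.
\end{remark}

\section{Optimality}\label{s5}

So far the horizon was free. We now ask for the shortest fixed horizon, assuming (H$_2$) and $f=0$. Put $F(r)=E(re^{i\theta})$, and let $Z$ be the finite set of positive zeros of $F$. Define
\[
b_*=r_0^{1/q}\sum_{n\ge1}\lambda_n^{-1/q},\qquad r_0=\min Z,
\]
with $b_*=\infty$ if $Z$ is empty. By \eqref{e2}, the angles allowed by (H$_2$) for which $Z\ne\emptyset$ form a countably infinite set. The sharp result requires one more assumption.
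\begin{itemize}
\item[(H$_4$)] The $\lambda_n$ are linearly independent over $\mathbb Q$, and no quotient $\lambda_n/\lambda_j$ with $n\neq j$ is a quotient of two elements of $Z$.
\end{itemize}
Given the preceding eigenvalues, (H$_4$) excludes only countably many values of $\lambda_n$. It therefore holds for suitable arbitrarily small perturbations of $\lambda_n=n^2$.

\begin{theorem}\label{t4}
Assume {\rm(H$_2$)}, let $f=0$, and let $x_0$ be full. If $b_*=\infty$, then $\mathfrak R(b,x_0)$ is not dense for any $b$. If $b_*<\infty$ and {\rm(H$_4$)} holds, then $\mathfrak R(b,x_0)$ is dense for every $b>b_*$ and for no $b<b_*$.
\end{theorem}

\begin{proof}
Suppose that $\mathfrak R(b,x_0)$ is dense, and take products $P_k$ of horizon $b$ with $P_k(A)x_0\to0$. Fix $N$ and $\eta>0$. By \eqref{e6}, $\log|F(r)|\ge-C_\eta r^{1/q}$ whenever $\dist(r,Z)\ge\eta$. If all parameters $s$ of $P_k$ had $\dist(s\lambda_n,Z)\ge\eta$, we would get $|P_k(a_n)|\ge\exp(-C_\eta b\lambda_n^{1/q})$. But $P_k(a_n)\to0$. So, for large $k$, each $n\le N$ has a parameter $s$ with $\dist(s\lambda_n,Z)<\eta$. In particular $Z\ne\emptyset$.

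For small $\eta$, one parameter serves at most $\#Z$ of these indices, since the $\lambda_n$ are distinct. Under (H$_4$) it serves at most one. Letting $\eta\to0$ and then $N\to\infty$, we get $b\ge b_*/\#Z$ in general, and $b\ge b_*$ under (H$_4$). This proves both negative assertions.

Now assume (H$_4$) and $b>b_*$. Fix $N$, non-zero numbers $w_1,\ldots,w_N$, and $\epsilon>0$. It suffices to find $P$ of horizon $b$ with
\begin{equation}\label{e16}
|P(a_n)/w_n-1|\le2\epsilon\quad(n\le N),\qquad|P(a_n)|\le\epsilon\quad(n>N).
\end{equation}
Put $\delta=(b-b_*)/4$. Choose $r_1>0$ with $|F|\ge1$ on $[0,r_1]$, and $r_2\ge r_0$ with $|F|\le1/(2M)$ on $[r_2,\infty)$. Fix integers $N_1\ge N$ and $J$ such that
\[
\sum_{j>N_1}(r_2/\lambda_j)^{1/q}\le\delta,\qquad r_2\lambda_N/\lambda_{N_1}\le r_1,\qquad(b/J)^q\lambda_N\le r_1 .
\]
We use four groups of parameters, with $k$, $t$, $N_2>N_1$ and $\eta_n>0$ to be chosen:
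\begin{enumerate}
\item $k$ copies of $\Gamma(1+q)t/k$;
\item $r_0/\lambda_j$ for $N<j\le N_2$, and $r_2/\lambda_j$ for $N_1<j\le N_2$;
\item $(r_0+\eta_n)/\lambda_n$ for $n\le N$;
\item $J$ equal parameters that complete the horizon to $b$.
\end{enumerate}
The first group has duration $k^{1-1/q}(\Gamma(1+q)t)^{1/q}$. When this duration and the $\eta_n$ are small, the fourth group has duration in $[\delta,b]$. For $n\le N$ write
\[
P(a_n)=F(r_0+\eta_n)\,E\bigl(\Gamma(1+q)ta_n/k\bigr)^k\,V_n,
\]
where $V_n$ is the product of the remaining factors. Let $V_n^0$ be its value when all $\eta_j$ and the duration of the first group are set to zero.

The factors $F(r_0\lambda_n/\lambda_j)$ with $j\le N_1$, $j\ne n$, are non-zero by (H$_4$). All other factors of $V_n^0$ have modulus at least one. Hence $|V_n^0|\ge c>0$, with $c$ independent of $N_2$. Moreover, $V_n/V_n^0\to1$, uniformly in $N_2$, as the $\eta_j$ and the duration of the first group tend to zero. Indeed, the second group cancels in this quotient, and the factors of the fourth are values of $F$ on $[0,r_1]$.

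Write $F(r_0+\eta)=\nu\eta^d(1+O(\eta))$, with $\nu\ne0$ and $d\ge1$. By Kronecker's theorem, there is $T_0$ such that the points $(t\lambda_n\sin\theta)_{n\le N}$ are $\epsilon$-dense modulo $2\pi$ as $t$ ranges over any interval of length $T_0$. Given a large $T_1$, we make the following choices in order.

First, take $k$ so large that, for all $t\in[T_1,T_1+T_0]$, the first group lasts at most $1/T_1$ and
\[
\bigl|e^{-ta_n}E(\Gamma(1+q)ta_n/k)^k-1\bigr|\le1/T_1,\qquad n\le N .
\]
Second, take $N_2$ with $M^{k+J+N_1}2^{N_1-N_2}\le\epsilon$. This fixes the $V_n^0$. Third, take $t\in[T_1,T_1+T_0]$ with $|\arg(\nu e^{ta_n}V_n^0/w_n)|\le\epsilon$ for $n\le N$. Finally, define $\eta_n>0$ by
\[
\eta_n^d\,|\nu e^{ta_n}V_n^0|=|w_n| .
\]

Since $|e^{ta_n}V_n^0|\ge ce^{T_1\lambda_1\cos\theta}$, all $\eta_n$ tend to zero as $T_1\to\infty$. So the first part of \eqref{e16} holds for large $T_1$. For $N<n\le N_2$ we have $P(a_n)=0$. For $n>N_2$, each pair $r_0/\lambda_j$, $r_2/\lambda_j$ with $N_1<j\le N_2$ contributes a factor of modulus at most $1/2$. Each of the other $k+J+N_1$ parameters contributes at most $M$. The choice of $N_2$ gives the second part of \eqref{e16}.
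\end{proof}

\begin{remark}
We do not decide the case $b=b_*$, and we give no bound on the number of impulses needed for a prescribed accuracy.
\end{remark}

\end{document}
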